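\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\DeclareMathOperator{\Conv}{Conv}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Nb}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Tight Degree Bounds for Resilient Multi-Dimensional Consensus
under $F$-Local Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many neighbors the benign agents of a synchronous network
need in order to agree on a point in the convex hull of their initial states in
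$\mathbb R^d$, when each has at most $F$ misbehaving neighbors. Existing safe
kernel algorithms require $(d+1)F+1$. We prove that, among undirected networks
with $N\ge(d+2)F+1$ agents, the smallest maximum degree at which the problem is
solvable is $\Theta(Fd^{F/(F+1)})$, with absolute constants. The lower bound
holds for every protocol. The upper bound is attained, on suitably designed
networks, by a safe kernel algorithm that relays states over three hops and uses
neither identifiers nor knowledge of the topology. For $N\ge(d+2)(F+1)^2$ we also
find the leading constant in two regimes. The optimal degree is $(1+o(1))\sqrt d$
when $F=1$ and $d\to\infty$. It is $(1+o(1))\theta dF$ when both $d$ and $F$ tend
to infinity, where $\theta\in(0,1]$ solves $\theta e^{1-\theta}=d^{-1/(F+1)}$. In
directed networks, in-degree $3F+2$ suffices in every dimension if the
out-degree, the number of agents and the number of hops may grow.
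\end{abstract}

\section{Introduction}

A resilient consensus protocol must bring the benign agents of a network to a
common value although some agents send arbitrary data. For scalar states this
can be done by discarding extreme values \citep{dolev86,leblanc}. For states in
$\mathbb R^d$, one asks that the common value lie in the convex hull of the
benign initial states. \citet{mendes} and \citet{garg} showed that in a complete
network the number of agents must then grow linearly with $d$.

In incomplete networks, the same growth has appeared in every neighborhood. The
sufficient condition of \citet{vaidya} forces each agent to have at least
$(d+1)F+1$ neighbors, where $F$ bounds the number of attackers. \citet{yan19},
whose work is our starting point, let each agent move towards a ``safe kernel''
of the states it receives. They assume the same degree, and obtain consensus on
$((d+1)F+1)$-robust networks when every benign agent has at most $F$ misbehaving
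neighbors. They read this linear dependence on $d$ as a trade-off between
communication cost and security, and ask for algorithms that work when their
conditions fail.

Later algorithms based on middle points \citep{yan20} and centerpoints
\citep{abbas22} keep the linear requirement. Other works reduce the dependence
on $d$ by allowing the states to leave the convex hull
\citep{xiang,abbas20,milentijevic}. \citet{dufay} and \citet{mizrahi} study the
number of bits exchanged in agreement problems, which is a different measure of
cost. The following question has, to our knowledge, remained unanswered. If the
convex hull condition is kept exactly and any protocol is allowed, how many
neighbors per agent are needed?

We answer it for synchronous networks under the $F$-local attack model. Let
$\Delta^*$ be the smallest maximum degree of an undirected network of $N$ agents
on which some protocol achieves resilient consensus. For all $d,F\ge1$ and
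$N\ge(d+2)F+1$, we prove that
\[
 \tfrac1{20}\,F d^{F/(F+1)}\le\Delta^*\le300\,F d^{F/(F+1)}
\]
(Theorem~\ref{thm:order}). For fixed $F$ the optimal degree is thus sublinear in
the dimension, and so are the connectivity and robustness of the networks that
attain it. The upper bound uses a safe kernel computed from three hops of
relayed states. The lower bound shows that further hops, memory, randomness and
full knowledge of the graph can save only a constant factor.

For $N\ge(d+2)(F+1)^2$, we determine the leading constant when $F=1$ and
$d\to\infty$ (Theorem~\ref{thm:one}), and when $d$ and $F$ both tend to infinity
(Theorem~\ref{thm:sharp}). In the second regime, the familiar degree $(d+1)F+1$
is asymptotically optimal if and only if $\ln d=o(F)$. For directed networks we
find the trade-off between in-degree and out-degree, up to a constant factor in
the dimension (Theorem~\ref{thm:directed}). All these results count links. Our
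algorithm pays for having fewer links with longer messages, and we do not claim
that it runs in time polynomial in $d$.

The lower bounds come from a connection with frugal colorings of graphs. These
were introduced by \citet{hind}, where the corresponding exponent $1+1/F$ appears
together with an example of Alon showing that it is tight; see also \citet{kang}.
That example shows that a coloring fails to exist, which does not by itself give
a protocol. The connection, the algorithm, the networks on which it withstands
every $F$-local attack, and the leading constants are the contributions of this
paper.

\textit{Notations:} $\Conv(\cdot)$ denotes the convex hull, and $x_\nu$ the
$\nu$-th entry of a vector $x$. Throughout, $d,F\ge1$ are integers, and
\[
 r=F+1,\qquad w=2F+1,\qquad I(x)=x-1-\ln x\quad(0<x\le1).
\]

\section{Preliminaries}

A network is a graph $\mathcal G=(\V,\mathcal E)$ with $N\ge2$ agents. It is
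undirected except in Section~\ref{sec:directed}. The set of neighbors of agent
$i$ is $\Nb_i$, and $i\notin\Nb_i$.

\begin{definition}[Frugal coloring]
A coloring of the points of a finite family of sets is \emph{frugal} if no set
contains more than $F$ points of one color. A frugal coloring of a network is a
frugal coloring for the family $(\Nb_i)_{i\in\V}$. Adjacent agents may have the
same color.
\end{definition}

We use the following standard results.
\begin{enumerate}
\item \emph{Helly's theorem} \citep{danzer}. A finite family of convex sets in
$\mathbb R^d$ has a common point if every $d+1$ or fewer of them do.
\item \emph{Chernoff's bound.} If $X$ is binomial and $\E X\le\mu\le a$ with
$\mu>0$, then $\Pr(X\ge a)\le e^{-aI(\mu/a)}$.
\item \emph{The Lov\'asz local lemma} \citep[see][]{molloy}. Let finitely many
events be determined by independent random variables. Suppose each event has
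probability at most $\pi$ and shares variables with at most $D$ events, itself
included. If $e\pi D\le1$, then with positive probability none occurs.
\item \emph{Negative association} \citep{dubhashi}. Color the elements of a
finite set independently, and let $C_1,\dots,C_q$ be the color classes. If
$f_1,\dots,f_q$ are nonnegative and nondecreasing set functions, then
$\E\prod_cf_c(C_c)\le\prod_c\E f_c(C_c)$.
\end{enumerate}
We also use that there is a prime between $x$ and $(1+o(1))x$ as $x\to\infty$.

\section{Problem Formulation}

Agent $i$ holds a state $x^i(k)\in\mathbb R^d$, and neighbors exchange messages
in synchronous rounds. The agents are divided into a set $\F$ of misbehaving
agents and a nonempty set $\B$ of benign ones. Write
$\varOmega(k)=\Conv\{x^i(k):i\in\B\}$. A protocol achieves \emph{resilient
consensus} if, for all initial states and all admissible attacks, the following
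conditions hold:
\begin{enumerate}
\item \emph{Agreement:} the states of all benign agents converge to one point.
\item \emph{Validity:} $x^i(k)\in\varOmega(0)$ for all $i\in\B$ and all $k$.
\end{enumerate}
A protocol may be designed for the given graph, and may use identifiers,
unlimited memory and arbitrary messages. It may also be randomized, in which case
both conditions must hold almost surely.

We call a protocol an \emph{anonymous rule} if one deterministic program is run
by every agent on every network. Its inputs are the agent's initial state, its
degree, and the messages arriving on its locally numbered links.

\subsection{Attack model}

We use the two models of \citet{yan19}. In the \emph{$F$-local} model,
$|\F\cap\Nb_i|\le F$ for every $i\in\B$. In the \emph{$F$-total} model, which is
a special case, $|\F|\le F$. Misbehaving agents may collude and may send
different messages to different neighbors.

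\begin{definition}[Optimal degree]
$\Delta^*=\Delta^*(N,d,F)$ is the smallest maximum degree of an undirected
network with $N$ agents on which some protocol achieves resilient consensus in
$\mathbb R^d$ under the $F$-local model.
\end{definition}

\section{A Multi-Hop Safe Kernel Strategy}

With at most $(d+1)F$ neighbors, the kernel of \citet{yan19} can be empty. The
agent still learns something: a halfspace containing the states of $F+1$
neighbors contains a benign state. Our strategy passes this information on, so
that other agents can combine it.

\begin{definition}
A \emph{report} is a finite rooted tree whose nodes are labeled with points of
$\mathbb R^d$. A \emph{pruning} of a report is obtained by deleting, at each
node, at most $F$ children together with their subtrees. The \emph{safe kernel}
of a report $\T$ is
\[
 \varPsi(\T)=\bigcap_{\text{prunings }\mathcal P\text{ of }\T}
 \Conv\{\text{labels of }\mathcal P\}.
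\]
\end{definition}

Fix a number of hops $\ell\ge1$. Each update takes $\ell$ rounds, during which
the state is held constant, and $k$ counts updates. Every benign agent $i$
follows Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Resilient consensus with an $\ell$-hop safe kernel}\label{alg}
\begin{enumerate}
\item Let $\T^i_0$ be a single node labeled $x^i(k)$.
\item For $\tau=1,\dots,\ell$, send $\T^i_{\tau-1}$ to all neighbors. Form
$\T^i_\tau$ by attaching the received reports, one per neighbor, below a new root
labeled $x^i(k)$. A missing or malformed report is replaced by a single node
labeled $0$.
\item Set $\R^i(k)=\varPsi(\T^i_\ell)$. For $\nu=1,\dots,d$, choose by a fixed
rule points $y^\nu,z^\nu\in\R^i(k)$ with smallest and largest $\nu$-th entry, and
update
\begin{equation}\label{eq:update}
 x^i(k+1)=\frac1{2d}\sum_{\nu=1}^d\,(y^\nu+z^\nu).
\end{equation}
\end{enumerate}
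\end{algorithm}

\begin{remark}
Algorithm~\ref{alg} is an anonymous rule. If a bound $\Delta$ on the degrees is
known, reports with larger branching can be treated as malformed. For $\ell=3$, a
message then holds at most $1+\Delta+\Delta^2$ vectors. Reports are a form of the
information gathering trees of Byzantine agreement \citep{lynch}. Relaying was
used for scalar resilient consensus by \citet{su}, and \eqref{eq:update} is the
extreme-point average of \citet{charron}.
\end{remark}

\section{Algorithm Analysis}\label{sec:analysis}

\subsection{Realizability}

The root survives every pruning, so
\begin{equation}\label{eq:self}
 x^i(k)\in\R^i(k).
\end{equation}
The kernel is an intersection of finitely many polytopes. It is therefore a
nonempty polytope, and the update is well defined on every network.

\subsection{Resiliency}

\begin{theorem}[Validity]\label{thm:valid}
On every network and under the $F$-local model, Algorithm~\ref{alg} satisfies
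$\R^i(k)\subseteq\varOmega(k)$ for all $i\in\B$. Hence
$\varOmega(k+1)\subseteq\varOmega(k)$.
\end{theorem}

\begin{proof}
At the root of $\T^i_\ell$, delete the at most $F$ subtrees that belong to
misbehaving neighbors. The remaining subtrees are true reports of benign agents,
so the same can be done in each of them, recursively. This gives a pruning whose
labels are all benign states.
\end{proof}

To obtain agreement, we need the kernels of different agents to meet. For a given
$\F$ and $S\subseteq\B$, put
\[
 \Gamma(S)=S\cup\{i\in\B:|\Nb_i\cap S|\ge F+1\}.
\]
This is the threshold rule of certified propagation \citep{koo}. We write
$\Gamma^\ell$ for its $\ell$-th iterate.

\begin{definition}[$\ell$-spreading network]
For nonempty $U,W\subseteq\B$, write $U\Rightarrow W$ if, whenever $U$ is a union
of $d+1$ sets, one of these sets $S$ satisfies $W\subseteq\Gamma^\ell(S)$. A
network is \emph{$\ell$-spreading} if, for every $F$-local set $\F\ne\V$, the
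benign agents can be partitioned into nonempty sets $\B_1,\dots,\B_t$ with
$\B_1\Rightarrow\B_1$ and $\B_a\Rightarrow\B_{a+1}$ for all $a<t$.
\end{definition}

\begin{lemma}\label{lem:common}
If $U\Rightarrow W$, then for every $k$ some point $y\in\Conv\{x^j(k):j\in U\}$
belongs to $\R^i(k)$ for all $i\in W$.
\end{lemma}

\begin{proof}
Call $S\subseteq U$ \emph{weak} if $W\not\subseteq\Gamma^\ell(S)$. No $d+1$ weak
sets cover $U$. Hence any $d+1$ of the sets $\Conv\{x^j(k):j\in U\setminus S\}$,
with $S$ weak, have a common point. By Helly's theorem some point $y$ lies in all
of them. Since the empty set is weak, $y\in\Conv\{x^j(k):j\in U\}$.

Let $H$ be a closed halfspace containing $y$, and let
$S=\{j\in U:x^j(k)\in H\}$. The convex hull of the states of $U\setminus S$
misses $H$, so $S$ is not weak.

We claim that if $i\in\Gamma^\tau(S)$ and $\tau\le\tau'\le\ell$, then every
pruning of $\T^i_{\tau'}$ has a label in $H$. For $\tau=0$ the root has such a
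label. If $i\in\Gamma^\tau(S)\setminus\Gamma^{\tau-1}(S)$, then $i$ has $F+1$
benign neighbors in $\Gamma^{\tau-1}(S)$. A pruning of the report of one of them
survives, and the claim follows by induction.

Thus, for $i\in W$, no hyperplane strictly separates $y$ from the labels of a
pruning of $\T^i_\ell$. This means that $y\in\R^i(k)$.
\end{proof}

\begin{theorem}[Agreement]\label{thm:agree}
On an $\ell$-spreading network and under the $F$-local model,
Algorithm~\ref{alg} achieves resilient consensus exponentially fast.
\end{theorem}

\begin{proof}
Fix $k$ and a coordinate $\nu$, and let $[m^-,m^+]$ be the range of this
coordinate on $\varOmega(k)$. By Theorem~\ref{thm:valid} and \eqref{eq:update},
for $i\in\B$, $k'\ge k$ and any $y\in\R^i(k')$,
\begin{equation}\label{eq:pull}
 m^+-x^i_\nu(k'+1)\ge\frac{m^+-y_\nu}{2d},\qquad
 x^i_\nu(k'+1)-m^-\ge\frac{y_\nu-m^-}{2d}.
\end{equation}
By Lemma~\ref{lem:common}, the kernels $\R^i(k)$ with $i\in\B_1$ share a point
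$y$. By symmetry, assume $m^+-y_\nu\ge(m^+-m^-)/2$. We claim that, for
$1\le a\le t$,
\[
 m^+-x^i_\nu(k+a)\ge\tfrac12(2d)^{-a}(m^+-m^-)
 \quad\text{for all }i\in\B_1\cup\dots\cup\B_a .
\]
For $a=1$ this follows from \eqref{eq:pull}. To pass from $a$ to $a+1$, apply
\eqref{eq:pull} with $k'=k+a$. For an agent in $\B_1\cup\dots\cup\B_a$, use its
own state, which is allowed by \eqref{eq:self}. For an agent in $\B_{a+1}$, use
the convex combination of states of $\B_a$ given by Lemma~\ref{lem:common}.

So in every $t$ updates, the length of the range of each coordinate is multiplied
by at most $1-\frac12(2d)^{-t}$. The nested compact sets $\varOmega(k)$ therefore
shrink exponentially to a point.
\end{proof}

\section{Degree Analysis}

\subsection{Networks on which every protocol fails}

The next lemma applies the simplex argument of \citet{garg} to a cover of the
network by admissible sets of attackers. Such covers are the usual obstruction in
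the theory of general adversaries \citep{hirt}.

\begin{lemma}\label{lem:obstruction}
Suppose $\mathcal G$ has a frugal coloring with $d+1$ colors. Then:
\begin{enumerate}
\item No protocol achieves resilient consensus on $\mathcal G$ under the
$F$-local model.
\item No anonymous rule that satisfies validity on every network under the
$F$-total model achieves agreement on $\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
If only one color is used, then all neighborhoods have size at most $F$, and we
may recolor one agent. So assume that at least two colors are used. Let
$v_0,\dots,v_d$ be the vertices of a simplex. Give the agents of color $c$ the
initial state $v_c$, and let every agent follow the protocol.

For the first statement, fix a color $c$. Its class is an $F$-local set, and the
same execution arises when this class is misbehaving but chooses to follow the
protocol. By validity, all agents of other colors stay in the facet opposite
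$v_c$. This holds for every $c$, so an agent of color $c'$ stays in all the
facets containing $v_{c'}$. It therefore never leaves $v_{c'}$, and agreement
fails.

For the second statement, replace the class of color $c$ by $F$ misbehaving
agents. Each remaining agent had at most $F$ links to that class. Reconnect these
links to distinct new agents, which replay the original messages. The remaining
agents behave as before, so validity on the new network keeps them in the facet
opposite $v_c$. We conclude in the same way.
\end{proof}

The following application of the local lemma is essentially that of \citet{hind}.

\begin{lemma}\label{lem:crude}
Suppose each set in a finite family has at most $K$ points, and each point lies
in at most $L$ sets, where $K>0$ and $L\ge1$. Then there is a frugal coloring
with $q$ colors for every integer $q\ge15KL^{1/F}/F$.
\end{lemma}

\begin{proof}
Color uniformly at random. For each $r$-subset of each set, consider the event
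that it is monochromatic. This event has probability $q^{-F}$, and shares points
with at most $rL(eK/F)^F$ events, itself included. Since $(er)^{1/F}\le2e$ and
$2e^2<15$, the local lemma applies.
\end{proof}

\subsection{Sparse networks on which the algorithm succeeds}\label{sec:build}

We now build networks in which $F+1$ suitable agents are heard by a whole group
of agents, and the group passes on what it hears. Let $N\ge n\ge w$, let
$g=\lfloor n/w\rfloor$, and let $j\in\{2,3\}$.

\emph{Modules and cells.} Split $\V$ into modules $\V_1,\dots,\V_t$ with
$n\le|\V_a|<2n$, and put $\V_{t+1}=\varnothing$. Split each module as evenly as
possible into $g$ cells. Each cell has between $w$ and $4w$ agents. Make each
cell a clique.

\emph{Links between cells.} For each $a$, number the cells of
$\V_a\cup\V_{a+1}$ consecutively from $0$, and write the numbers with $j$ digits
in base $\lceil(2g)^{1/j}\rceil$. Join two cells completely if their numbers
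differ in exactly one digit. Any two of these cells are connected by a path of at
most $j$ steps: first lower the digits that must be lowered, and then raise the
others. A cell takes part in at most two numberings. So far, every degree is
therefore at most
\begin{equation}\label{eq:backbone}
 4w\bigl(1+2j(2g)^{1/j}\bigr)\le36\,w\,g^{1/j}.
\end{equation}

\emph{Blocks.} In each module, choose at most $g$ subsets, called blocks. Assign
them to distinct cells of that module. Join each agent of a block to all other
agents in the assigned cell.

\begin{lemma}\label{lem:cells}
In any network containing these links, the following hold for every $F$-local set
$\F\ne\V$, where $\B_a=\B\cap\V_a$:
\begin{enumerate}
\item Every cell and every block contains at most $F$ misbehaving agents.
\item If $S\subseteq\B$ contains $F+1$ agents of a block of $\V_a$, then
$\B_a\cup\B_{a+1}\subseteq\Gamma^{j+1}(S)$.
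\end{enumerate}
\end{lemma}

\begin{proof}
If a cell contains $F+1$ misbehaving agents, then neither it nor any cell joined
to it can contain a benign agent. Repeating the argument along paths of cells
gives $\F=\V$, a contradiction. So each cell has at most $F$ misbehaving agents
and at least $F+1$ benign ones. A benign agent in the cell assigned to a block is
adjacent to all misbehaving agents of that block. This proves the first
statement.

For the second, $\Gamma(S)$ contains all benign agents of the assigned cell.
There are at least $F+1$ of them, so the next application of $\Gamma$ adds all
benign agents of the cells joined to it. After $j$ such steps, all cells of
$\V_a\cup\V_{a+1}$ have been reached.
\end{proof}

\begin{definition}
An \emph{$(n,s)$-design} is a family of at most $n/w$ blocks on $n$ points such
that every set of $s$ points has at least $r=F+1$ points in some block.
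\end{definition}

\begin{lemma}\label{lem:design}
Let $s\ge r$ and $N\ge n\ge(d+2)(s-1)+1$. Suppose there is an $(n,s)$-design whose
blocks have size at most $K$ and whose points each lie in at most $L$ blocks.
Then there is a $3$-spreading network with $N$ agents and maximum degree at most
$K+4wL+36\sqrt{nw}$.
\end{lemma}

\begin{proof}
Take $j=2$ and place a copy of the design on $n$ agents of each module. The
blocks add at most $K+4wL$ to the degree bound \eqref{eq:backbone}.

By the first part of Lemma~\ref{lem:cells}, at most $s-1$ of these $n$ agents are
misbehaving. So at least $(d+1)(s-1)+1$ are benign. If $\B_a$ is a union of $d+1$
sets, one of the sets contains $s$ points of the design, and hence $F+1$ agents
of a block. The second part of Lemma~\ref{lem:cells} now gives
$\B_a\Rightarrow\B_a\cup\B_{a+1}$ with $\ell=3$.
\end{proof}

We can now determine the order of the optimal degree.

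\begin{theorem}[Optimal degree]\label{thm:order}
For all $d,F\ge1$ and $N\ge(d+2)F+1$,
\[
 \tfrac1{20}\,Fd^{F/(F+1)}\le\Delta^*(N,d,F)\le300\,Fd^{F/(F+1)}.
\]
The upper bound is achieved by Algorithm~\ref{alg} with $\ell=3$.
\end{theorem}

\begin{proof}
Suppose some protocol succeeds on a network of maximum degree $\Delta$.
Lemmas~\ref{lem:obstruction} and~\ref{lem:crude} give $15\Delta^{r/F}>(d+1)F$.
Since $F^{1/r}\le4/3$, we obtain $\Delta>(dF/15)^{F/r}\ge Fd^{F/r}/20$.

For the upper bound, take $s=r$ and $n=(d+2)F+1$. Then $n\le4dF$ and $g\ge d/3$.
Let $M\ge r$ be the largest integer with $\binom Mr\le g$. We have $M\le n$, and
\[
 g<\binom{M+1}r\le\Bigl(\frac{3eM}{2r}\Bigr)^r,
 \qquad\text{so}\qquad \frac rM\le\frac{3e}2\,g^{-1/r}.
\]
Split $n$ points into $M$ parts of size at most $2n/M$, and take all unions of
$r$ parts as blocks. This is an $(n,r)$-design with $K\le2nr/M$ and
$L=\frac rM\binom Mr\le gr/M$. Therefore
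\[
 K+4wL+36\sqrt{nw}\le9e\,n\,g^{-1/r}+36\sqrt{12}\,F\sqrt d
 \le(170+125)\,Fd^{F/r}.
\]
Lemma~\ref{lem:design} and Theorem~\ref{thm:agree} complete the proof.
\end{proof}

\begin{remark}[$F$-total attacks]
By the second part of Lemma~\ref{lem:obstruction}, Theorem~\ref{thm:order} also
holds under the $F$-total model for anonymous rules that satisfy validity on
every network. So do Theorems~\ref{thm:one} and~\ref{thm:sharp} below. Some
restriction on the protocol is needed in that model, because a known
$(2F+1)$-connected network can simulate a complete one \citep{dolev82}.
\end{remark}

\subsection{The leading constant for one attacker per neighborhood}

\begin{theorem}[Leading constant: $F=1$]\label{thm:one}
As $d\to\infty$, uniformly in $N\ge4(d+2)$,
\[
 \Delta^*(N,d,1)=(1+o(1))\sqrt d .
\]
The upper bound is achieved by Algorithm~\ref{alg} with $\ell=5$.
\end{theorem}

\begin{proof}
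In a network of maximum degree $\Delta$, each agent shares a neighborhood with at
most $\Delta(\Delta-1)$ others. Greedy coloring and Lemma~\ref{lem:obstruction}
show that resilient consensus requires
\begin{equation}\label{eq:greedy}
 \Delta(\Delta-1)>d .
\end{equation}

For the upper bound, let $q$ be the least prime with $q^2-q-1\ge d+2$. Then
$q=(1+o(1))\sqrt d$. Let $P$ be the graph on $\mathbb F_q^2$ in which distinct
points $(x,y)$ and $(a,b)$ are adjacent if $y+b=ax$. This is an affine form of the
polarity graph \citep{erdos}. Its degrees are at most $q$. Two points with
different first coordinates are adjacent or have a common neighbor, since the two
linear equations for $(a,b)$ have a solution.

We cover the edges of $P$ by small blocks, using the grids familiar from
point--line incidence constructions. Put $h=\lceil q^{0.3}\rceil$. Let $x_0,a_0$
range over the multiples of $h$ in $[0,q)$, and $y_0$ over the multiples of $h^2$
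in $[0,q)$. The block indexed by $(x_0,a_0,y_0)$ consists of all points
\begin{align*}
 (x,y)&\quad\text{with }x-x_0\in[0,h),\quad y-a_0x-y_0\in[0,h^2),\\
 (a,b)&\quad\text{with }a-a_0\in[0,h),\quad b-(a-a_0)x_0+y_0\in(-h^2,h^2),
\end{align*}
where the intervals are read modulo $q$. For an edge between $(x,y)$ and $(a,b)$,
choose $x_0,a_0,y_0$ so that the first three conditions hold. The fourth then
follows from
\[
 (y-a_0x-y_0)+\bigl(b-(a-a_0)x_0+y_0\bigr)=(a-a_0)(x-x_0).
\]
There are $O(q^3/h^4)=O(q^{1.8})$ such blocks. Each has at most $3h^3=O(q^{0.9})$
points, and each point lies in $O(q/h)=O(q^{0.7})$ of them. Add the $q$ columns
$\{x\}\times\mathbb F_q$ as further blocks. We obtain the following property:
\begin{quote}
$(*)$ Any two points $u,v$ lie in a common block, or have a common neighbor $z$
in $P$ such that $u,z$ lie in a common block.
\end{quote}

Apply the construction of Section~\ref{sec:build} with $n=2q^2$ and $j=3$. For
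large $d$ we have $n\le N$. In each module, reserve one cell per block. These
cells hold $O(q^{1.8})$ agents, so we can place a copy of $P$, with its edges and
blocks, on $q^2$ of the other agents. By \eqref{eq:backbone}, every degree is at
most $q+O(q^{0.7})$.

By Lemma~\ref{lem:cells}, no block contains two misbehaving agents. Suppose a
copy of $P$ contained two, say $u$ and $v$. The agent $z$ in $(*)$ could not be
benign, since it has two misbehaving neighbors. It could not be misbehaving
either, since it shares a block with $u$. So each copy contains at most one
misbehaving agent.

Remove that agent, if it exists, and its neighbors in $P$. At least
$q^2-q-1\ge d+2$ agents of the copy remain. If the benign agents of the module
are covered by $d+1$ sets, one set $S$ contains two remaining agents. Their
neighbors in $P$ are benign, so by $(*)$ the set $\Gamma(S)$ contains two agents
of a block. By Lemma~\ref{lem:cells} the network is $5$-spreading, and
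Theorem~\ref{thm:agree} applies.
\end{proof}

\subsection{The leading constant for many attackers}

Let $\theta\in(0,1]$ be the solution of $\theta e^{1-\theta}=d^{-1/r}$, and put
$\Lambda=\theta rd$. Then
\begin{equation}\label{eq:theta}
 I(\theta)=\frac{\ln d}r,\qquad
 \frac{d^{-1/r}}e\le\theta\le d^{-1/r},\qquad
 \frac{rd^{F/r}}e\le\Lambda\le rd^{F/r}.
\end{equation}
We first sharpen Lemma~\ref{lem:crude}. The proof follows a standard pattern
\citep{molloy}: color at random, and then repair the few conflicts with fresh
colors.

\begin{lemma}\label{lem:sharpcolor}
Fix $\eps\in(0,1/2)$. For all sufficiently large $F$ and all $d\ge1$, every
network of maximum degree at most $(1-\eps)^2\Lambda$ has a frugal coloring with
$d+1$ colors.
\end{lemma}

\begin{proof}
Put $\Delta=\lfloor(1-\eps)^2\Lambda\rfloor$, which tends to infinity with $F$.
Color the agents independently and uniformly with $q=\lceil(1-\eps)d\rceil$
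colors. For large $F$ we have $\Delta/q\le(1-\eps/2)\theta F$.

Call an agent \emph{spoiled} if some neighborhood contains it and at least $F$
other agents of its color. Since $I((1-\eps/2)\theta)\ge I(\theta)+\eps^2/8$,
Chernoff's bound and \eqref{eq:theta} show that, given its color, an agent is
spoiled with probability at most
\[
 \Delta\,d^{-F/r}e^{-\eps^2F/8}\le\delta:=re^{-\eps^2F/8}.
\]
Let $Y_i$ be the number of spoiled agents in $\Nb_i$, and put $\beta=\eps/30$. We
claim that, for large $F$,
\begin{equation}\label{eq:spoiled}
 \Pr(Y_i>\beta\Delta)\le\Delta^{-7}.
\end{equation}
If $\ln\Delta\le\sqrt F$, this follows from Markov's inequality, which gives the
bound $\delta/\beta$.

Suppose now that $\ln\Delta>\sqrt F$. Let $X_c$ count the agents of color $c$ in
$\Nb_i$, and let $Z_c\le X_c$ count the spoiled ones among them. Conditionally on
a given $u\in\Nb_i$ having color $c$, the expectation of $e^{2X_c/F}$ is at most
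$e^{2/F}\exp(F(e^{2/F}-1))\le64$. Summing over $u$ and using the Cauchy--Schwarz
inequality, we get
\[
 \E e^{Z_c/F}\le1+\frac1F\,\E\bigl[Z_ce^{X_c/F}\bigr]
 \le1+\frac{8\sqrt\delta\,\Delta}{qF}.
\]
Each $Z_c$ is a nondecreasing function of the class of color $c$, and
$Y_i=\sum_cZ_c$. Negative association gives
$\E e^{Y_i/F}\le\exp(8\sqrt\delta\,\Delta/F)$. Since $\delta\to0$, it follows that
$\Pr(Y_i>\beta\Delta)\le e^{-\beta\Delta/(2F)}$ for large $F$. As
$F<\ln^2\Delta$, this proves \eqref{eq:spoiled}.

The variable $Y_i$ depends only on colors within distance $3$ of $i$. Each event
in \eqref{eq:spoiled} thus shares variables with at most $2\Delta^6$ such events.
By the local lemma, some coloring has $Y_i\le\beta\Delta$ for all $i$.

This coloring is frugal on the unspoiled agents. Recolor the spoiled agents with
fresh colors, using Lemma~\ref{lem:crude} with $K=\beta\Delta$ and $L=\Delta$. For
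large $F$ we have $\Delta^{r/F}\le r^{r/F}d\le2Fd$, so $\lceil\eps d\rceil$ fresh
colors suffice. The total is
$\lceil(1-\eps)d\rceil+\lceil\eps d\rceil\le d+1$.
\end{proof}

The matching networks come from designs in which $s$ is much larger than $r$.

\begin{lemma}\label{lem:sharpdesign}
Fix $\eps\in(0,1/2)$, and suppose that $\theta':=(1+\eps)\theta\le1-\eps$. Let
$s=r^2$ and $n=(d+2)s$. For large $F$ there is an $(n,s)$-design whose block sizes
and point degrees are bounded by
\[
 K=(1+\eps+o(1))\Lambda,\qquad L=O(\Lambda/r^2).
\]
Moreover, $\sqrt{nw}=o(\Lambda)$. These estimates hold as $F\to\infty$, uniformly
in $d$.
\end{lemma}

\begin{proof}
We have $\ln d=rI(\theta)\ge\eps^2r/2$, so $d$ exceeds every fixed power of $r$.
With \eqref{eq:theta}, this gives $\sqrt{nw}=o(\Lambda)$. Since $d\le n/w$, we may
use up to $d$ blocks. We shall need the estimates
\begin{equation}\label{eq:binom}
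 \binom sr\ge\frac{s^r}{4\,r!}\ge\frac{(er)^r}{4er},\qquad
 I(\theta)-I(\theta')=\ln(1+\eps)-\eps\theta\ge\frac{\eps^2}2 .
\end{equation}

\emph{Case 1: $\ln d\le r^4$.} Take $d$ random blocks, each containing each point
independently with probability $p=\theta'/r$. The expected block size is
$pn=(1+\eps+o(1))\Lambda$, and the expected point degree is
$pd=(1+\eps)\Lambda/r^2$. Both exceed $\sqrt d$. By Chernoff's bound, with
probability $1-o(1)$ no size or degree exceeds $1+1/r$ times its mean.

Since $p\le1/r$, we have $(1-p)^{s-r}\ge e^{-ps}$. By \eqref{eq:binom}, a given
block contains at least $r$ points of a given $s$-set with probability at least
\[
 \binom srp^r(1-p)^{s-r}\ge\frac{e^{-rI(\theta')}}{4er}
 \ge\frac{e^{\eps^2r/2}}{4erd}.
\]
So all $d$ blocks fail for this set with probability at most
$\exp(-e^{\eps^2r/2}/(4er))$. There are at most $n^s=\exp(O(r^6))$ such sets.
Hence the blocks form a design with probability $1-o(1)$.

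\emph{Case 2: $\ln d>r^4$.} The union bound of Case 1 may now be too large, so we
make the random choice on a coarser set. Split the points as evenly as possible
into $4^s$ classes; note that $4^s=o(n)$. Put
\[
 p=2^{-s},\qquad D=\Bigl\lceil 8s^2\Big/\Bigl(\tbinom srp^r\Bigr)\Bigr\rceil .
\]
Form $D$ random \emph{districts}, each containing each class independently with
probability $p$.

A given district contains at least $r$ points of a given $s$-set with probability
at least $\frac12\binom srp^r$. If the $s$ points lie in distinct classes, this
holds because $(1-p)^s\ge1/2$. Otherwise, some $r$ of them lie in at most $r-1$
classes, and the probability is at least $p^{r-1}\ge\binom srp^r$. The event
depends only on the classes of the $s$ points, for which there are at most
$4^{s^2}$ possibilities. So with probability at least $1-4^{s^2}e^{-4s^2}$, every
$s$-set has $r$ points in some district.

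A district contains $2^s$ classes on average, and a class lies in $pD\ge2^s$
districts on average. Since $\ln D=O(rs)$, Chernoff's bound lets us require also
that each district has at most $(1+o(1))pn$ points, and that each point lies in at
most $2pD$ districts.

We now cover the $r$-subsets of each district by the standard hyperplane
construction \citep{gordon}. As $pr/\theta'\ge2^{-r^2}d^{1/r}\to\infty$, there is
a prime $q=(1+o(1))pr/\theta'$. Map each district as evenly as possible to
$\mathbb F_q^r$, and take the preimages of all affine hyperplanes as blocks. Any
$r$ points of $\mathbb F_q^r$ lie on a hyperplane, so every $s$-set has $r$ points
in a block.

There are at most $2q^r$ hyperplanes, and at most $2q^{r-1}$ through a point. By
\eqref{eq:binom} and $e\theta\ge d^{-1/r}$, the number of blocks is at most
\[
 2Dq^r\le O(r^5)\Bigl(\frac{1+o(1)}{e\theta'}\Bigr)^r
 \le O(r^5)\Bigl(\frac{1+o(1)}{1+\eps}\Bigr)^rd\le d .
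\]
Each point lies in at most $4pDq^{r-1}\le2dp/q=O(\Lambda/r^2)$ blocks. Since
$pD\ge1$, this also shows that $q^{r-1}=O(\Lambda/r^2)$. Finally, each block has
at most $(1+o(1))pn/q+q^{r-1}=(1+\eps+o(1))\Lambda$ points.
\end{proof}

\begin{theorem}[Leading constant: large $F$]\label{thm:sharp}
Let $\theta\in(0,1]$ solve $\theta e^{1-\theta}=d^{-1/(F+1)}$. As
$\min(d,F)\to\infty$, uniformly in $N\ge(d+2)(F+1)^2$,
\[
 \Delta^*(N,d,F)=(1+o(1))\,\theta dF .
\]
The upper bound is achieved by Algorithm~\ref{alg} with $\ell=3$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1/2)$. Lemmas~\ref{lem:obstruction} and~\ref{lem:sharpcolor} give
$\Delta^*>(1-\eps)^2\Lambda$ for large $F$.

If $(1+\eps)\theta\le1-\eps$, then Lemmas~\ref{lem:design}
and~\ref{lem:sharpdesign} give a $3$-spreading network of degree at most
$(1+\eps+o(1))\Lambda$. Otherwise, apply Lemma~\ref{lem:design} with $s=r$,
$n=(d+2)F+1$, and one block containing all $n$ points. The degree is then at most
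\[
 n+4w+36\sqrt{nw}=(1+o(1))\,dF\le\Bigl(\frac{1+\eps}{1-\eps}+o(1)\Bigr)\Lambda .
\]
Theorem~\ref{thm:agree} applies in both cases. Since $\eps$ is arbitrary and
$\Lambda=(1+o(1))\theta dF$, the result follows.
\end{proof}

\begin{remark}
By \eqref{eq:theta}, $\theta\to1$ exactly when $\ln d=o(F)$. In the setting of
Theorem~\ref{thm:sharp}, this is therefore the precise range in which the degree
$(d+1)F+1$ is asymptotically optimal. At the other end, if $F\to\infty$ and
$F=o(\ln d)$, then $\Delta^*=(1/e+o(1))Fd^{F/(F+1)}$.
\end{remark}

\subsection{Directed networks}\label{sec:directed}

In a directed network, $\Nb_i$ denotes the set of agents from which $i$ receives
messages. Section~\ref{sec:analysis} and the first part of
Lemma~\ref{lem:obstruction} hold with the same proofs.

\begin{theorem}[In-degree and out-degree]\label{thm:directed}
Let $K,L$ be positive integers. Consider directed networks with in-degrees at
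most $K$ and out-degrees at most $L$, under the $F$-local model.
\begin{enumerate}
\item If $KL^{1/F}\le(d+1)F/15$, no protocol achieves resilient consensus on any
such network.
\item If $KL^{1/F}\ge300(d+1)F$, $K\ge3F+2$ and $L\ge4F+2$, then
Algorithm~\ref{alg}, with a suitable $\ell$, achieves resilient consensus on some
such network.
\end{enumerate}
In particular, in-degree $3F+2$ suffices in every dimension if $L$ is large
enough.
\end{theorem}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:obstruction}
and~\ref{lem:crude}.

For the second, put $b=\lfloor(K-w)/r\rfloor$. Then $b\ge1$ and $b\ge K/(4r)$. Let
$M\ge r$ be the largest integer with $w\bigl(1+\binom{M-1}F\bigr)\le L$. By
maximality, $L<2w(eM/F)^F$, so $M\ge FL^{1/F}/(6e)$. Consequently
\[
 n:=Mb\ge\frac{KL^{1/F}}{48e}\ge2(d+1)F\ge(d+2)F+1 .
\]
Arrange $g=\max\{n,\binom Mr\}$ cells of $w$ agents in a cycle, and let each agent
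receive from all agents of the preceding cell. Split $n$ of the agents into $M$
parts of size $b$. Assign each union of $r$ parts, as a block, to its own cell,
and let the agents of that cell receive from the block. The in-degrees are at most
$w+rb\le K$, and the out-degrees are at most $w+w\binom{M-1}F\le L$.

If a cell contained $F+1$ misbehaving agents, then the next cell, and in turn
every cell, would be entirely misbehaving. So each cell contains at least $F+1$
benign agents, and each block contains at most $F$ misbehaving ones. Any $F+1$ of
the $n$ chosen agents lie in a block, so at least $n-F\ge(d+1)F+1$ of them are
benign.

If $\B$ is a union of $d+1$ sets, one of them, say $S$, therefore contains $F+1$
agents of a block. Then $\Gamma(S)$ contains all benign agents of a cell, and
$\Gamma^g(S)=\B$. The network is $g$-spreading, and Theorem~\ref{thm:agree}
applies.
\end{proof}

\section{Numerical Example}

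The saving already appears in small networks that can be checked by hand. Let
$F=1$. Take a graph of diameter two, replace each vertex by a triangle of agents,
and join adjacent triangles completely.

As in Lemma~\ref{lem:cells}, each triangle contains at least two benign agents.
For any two agents, some triangle is equal or adjacent to the triangles of both.
It follows that at most one agent is misbehaving, and that $\Gamma^3(S)=\B$ for
every set $S$ of two benign agents. The network is therefore $3$-spreading for
$d=N-3$. Table~\ref{tab} lists three instances. In each of them, the assumption of
\citet{yan19} would require the complete graph.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Base graph & $N$ & $d$ & $(d+1)F+1$ & Degree used & Lower bound \eqref{eq:greedy}\\
\hline
Pentagon & 15 & 12 & 14 & 8 & 5\\
Petersen & 30 & 27 & 29 & 11 & 6\\
Hoffman--Singleton & 150 & 147 & 149 & 23 & 13\\
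\hline
\end{tabular}
\caption{Networks on which Algorithm~\ref{alg} with $\ell=3$ tolerates every
$1$-local attack.}\label{tab}
\end{table}

\section{Conclusion}

Under $F$-local attacks, the smallest maximum degree that permits resilient
consensus in $\mathbb R^d$ is of order $Fd^{F/(F+1)}$, for synchronous undirected
networks with at least $(d+2)F+1$ agents. A safe kernel built from three hops of
relayed states attains this order on suitable networks, and no protocol improves
on it. For sufficiently many agents, the leading constant is determined when $F=1$
and $d\to\infty$, and when both $d$ and $F$ tend to infinity.

The leading constant for fixed $F\ge2$ remains open. It would also be useful to
know the optimal degree when only two hops are allowed, and whether the same order
can be attained with computation polynomial in $d$.

\end{document}
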